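# On the Two-Sided Distance Theorem in Quadratic Optimization

Claude

*Autonomous unpublished manuscript*

For a well-conditioned quadratic minimization problem on a real Banach space, the distance to ill-conditioning is the infimum of the form on the unit sphere. We ask when the absolute value of this infimum still gives the distance, up to a constant, for problems that are unbounded below. On every infinite-dimensional space, for free or linearly constrained problems and convex corrections, the best constant is exactly the best constant for extending convex quadratic forms from subspaces. Among spaces of cotype 2 with an unconditional basis, the two-sided theorem holds precisely in the weak Hilbert spaces. For every $\varepsilon>0$ it holds with constant $1+\varepsilon$ in some space without type 2, and in its dual. If all closed convex cones are admitted as constraints, the best constant of an infinite-dimensional space is its squared distance to Hilbert space.

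Keywords: Conditioning, distance theorem, quadratic forms, Maurey extension, weak Hilbert spaces

2020 Mathematics Subject Classification: 49K40, 46B20, 46B07

## 1. Introduction

The Eckart-Young formula [6] identifies the distance of an invertible matrix to singularity with the reciprocal of the norm of its inverse. Zolezzi [20] found its counterpart for the minimization of convex quadratic forms on Banach spaces. He also obtained a bound under linear constraints, and pointed to more general problems as the next step. Radius theorems of this kind are now known for broad classes of mappings, see [5].

These theorems start from a well-conditioned problem. However, the ill-conditioned convex forms make up a boundary with two sides, and on the other side lie the problems that are unbounded below. A condition measure should describe both sides, as it does for feasible and infeasible linear programs in [19]. In Hilbert space the least spectral value does this, since adding a multiple of the squared norm restores convexity. On a Banach space the squared norm is not a quadratic form. We are thus led to ask: *on which spaces is an almost convex quadratic form close to a convex one?*

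The question is connected with two lines of work in Banach space theory.

The first concerns extension of operators. Maurey [15] proved that operators from a subspace of a space of type 2 into a Hilbert space extend to the whole space. Milman and Pisier [16] showed that this property forces weak type 2. Casazza and Nielsen [4] showed that extension into *all* spaces of cotype 2 forces type 2 in a class containing the Banach lattices. Differences of convex quadratic forms are studied in [11].

The second concerns economical decompositions of positive matrices into rank-one squares. For $\ell_1$ this is Feichtinger's problem, where the loss is known to be unbounded [2].

In Section 3 we prove that, for infinite-dimensional spaces and convex corrections, the two-sided distance theorem is equivalent to the Hilbert-valued extension property, with equality of the best constants. A property that involves only convex forms therefore controls all indefinite ones.

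In Section 4 we determine the spaces of cotype 2 with an unconditional basis in which the theorem holds, whether or not the corrections are required to be convex. They are the weak Hilbert spaces. By Kwapień's theorem [12], only the isomorphs of Hilbert space in this class have type 2. Hence type 2 is necessary neither for the distance theorem, nor for Hilbert-valued extension, nor for the Feichtinger inequality. In Section 5 we show that even the constant $1+\varepsilon$ does not imply type 2.

In Section 6 we treat conic constraints, and compute the distance that is estimated from below in [20, Section 4].

We do not decide whether, on an arbitrary space, the theorem with unrestricted corrections implies the theorem with convex ones.

## 2. Basic Notions and Notations

All spaces are real, and $E$ is a Banach space. We write $\mathrm{Sym}(E)$ for the symmetric bounded operators $A:E\to E^*$, with the operator norm. We identify $A$ with the form $A[x]=\langle Ax,x\rangle$. The cone of nonnegative (equivalently, convex) forms is $S(E)$. For these, $\|A\|=\sup\{A[x]:\|x\|\le1\}$.

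For a closed linear subspace $K\ne\{0\}$ and $v\in E^*$, consider the problem of minimizing $\frac12A[x]-\langle v,x\rangle$ on $K$. As in [20], it is *well-conditioned* if it has a unique solution $m(v)$ for every $v$ and
$$\operatorname{cond}(A)=\limsup_{v\to0}\|m(v)\|/\|v\|<+\infty .$$
Put
$$\lambda_K(A)=\inf\{A[x]:x\in K,\ \|x\|=1\},\qquad IC(K)=\{A\in\mathrm{Sym}(E):\lambda_K(A)=0\}.$$
Since $\lambda_K$ is 1-Lipschitz,
$$\operatorname{dist}(A,IC(K))\ge|\lambda_K(A)|.\tag{1}$$
The following is essentially the distance theorem of [20].

**Proposition 2.1.** *Let $\lambda=\lambda_K(A)\ge0$. The problem is well-conditioned iff $\lambda>0$, and then $\operatorname{dist}(A,IC(K))=\lambda=1/\operatorname{cond}(A)$.*

**Proof.** If $\lambda>0$, then $A$ defines an equivalent Hilbert norm on $K$, so $m$ exists and $\|m(v)\|\le\|v\|/\lambda$.

Conversely, let the problem be well-conditioned, so that $m$ is linear with norm $\operatorname{cond}(A)$. Take a unit vector $u\in K$ and a norming functional $\varphi$ for it. Then
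$$1=\langle Am(\varphi),u\rangle^2\le A[m(\varphi)]\,A[u]\le\|m(\varphi)\|\,A[u],$$
whence $\lambda\ge1/\operatorname{cond}(A)$. Finally, $A-t\varphi\otimes\varphi\in IC(K)$ for some $0\le t\le A[u]$, and (1) applies. □

Let $D(E)\in[1,+\infty]$ be the least constant such that
$$\operatorname{dist}(A,IC(K))\le D(E)\,|\lambda_K(A)|\quad\text{for all }A\text{ and }K.\tag{2}$$
The *two-sided distance theorem* holds in $E$ if $D(E)<+\infty$. Let $D_+(E)\ge D(E)$ be the least constant for *convex corrections*:
$$\inf\{\|B\|:B\in S(E),\ A+B\in IC(K)\}\le D_+(E)\,|\lambda_K(A)|\quad\text{whenever }\lambda_K(A)<0.$$

Put $Q=A/\lambda_K(A)$ and use the continuity of $\lambda_K$. Then $D(E)$ is the infimum of the numbers $C$ such that, for all $K$ and $Q\in \mathrm{Sym}(E)$,
$$Q\le\|\cdot\|^2\text{ on }K\ \Longrightarrow\ Q\le P\text{ on }K\text{ for some }P\in\mathrm{Sym}(E)\text{ with }\|P\|\le C.\tag{3}$$
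The same holds for $D_+(E)$, with $P\in S(E)$.

The *extension constant* $e(E)$ is the infimum of the numbers $C$ such that, for every $K$, each $Q\in S(K)$ has an extension in $S(E)$ of norm at most $C\|Q\|$.

Domination suffices for extension. Indeed, write $Q[x]=|U_0x|^2$ and $P[x]=|Ux|^2$ with Hilbert-valued operators $U_0$ on $K$ and $U$ on $E$. If $Q\le P$ on $K$, then $U_0=WU$ on $K$ for a contraction $W$, and $WU$ extends $U_0$. This also shows that $e(E)^{1/2}$ is the best constant for extending Hilbert-valued operators from subspaces of $E$.

Let $\mathcal P(E)$ be the cone of finite sums $T=\sum x_i\otimes x_i$. All such representations of $T$ span the same subspace. For symmetric tensors, $Z\le Z'$ means $Z'-Z\in\mathcal P(E)$. We put $\langle Q,T\rangle=\sum Q[x_i]$ and
$$\nu(T)=\inf\Big\{\sum\|x_i\|^2:T=\sum x_i\otimes x_i\Big\},\qquad \nu^*(Z)=\inf\{\nu(T):T\in\mathcal P(E),\ Z\le T\}.$$
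The projective norm is $\pi(Z)=\inf\{\sum\|x_i\|\|y_i\|:Z=\sum x_i\otimes y_i\}$.

The space $E$ has *type 2* with constant $\tau$ if $\mathbb E\|\sum\pm x_i\|^2\le\tau^2\sum\|x_i\|^2$ for independent random signs. It has *cotype 2* if the reverse inequality holds with some positive constant. A space is *$\theta$-Euclidean* if it has a Hilbert norm with $\|x\|\le|x|\le\theta\|x\|$.

## 3. The Distance Theorem and the Extension of Convex Forms

We first dualize (3).

**Lemma 3.1.** *Let $F\subset E$ be finite-dimensional and $T\in\mathcal P(F)$. Then $\nu(T)$ is the supremum of $\langle Q,T\rangle$ over the forms $Q$ on $F$ with $Q\le\|\cdot\|^2$. It is also the supremum over those $Q\in\mathrm{Sym}(E)$ with $Q\le\|\cdot\|^2$ on $E$.*

**Proof.** The function $\nu$ is the gauge of the compact convex set $\operatorname{conv}\{x\otimes x:x\in F,\|x\|\le1\}$. So the first claim is the bipolar theorem.

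For $0<\varepsilon\le1/2$ choose $\varphi_1,\dots,\varphi_m$ in the unit ball of $E^*$ with
$$\max_i|\varphi_i(x)|\ge(1-\varepsilon)\|x\|,\qquad x\in F.\tag{4}$$
Let $J$ be a bounded projection onto $F$, and let $r(x)=(\sum\varphi_i(x-Jx)^2)^{1/2}$. Then $(1-\varepsilon)\|Jx\|\le\|x\|+r(x)$. If $Q\le\|\cdot\|^2$ on $F$, it follows that
$$(1-\varepsilon)^2Q[Jx]-(1+1/\varepsilon)r(x)^2\le(1+\varepsilon)\|x\|^2,\qquad x\in E.$$
The left side is a form on $E$ that equals $(1-\varepsilon)^2Q$ on $F$. Let $\varepsilon\to0$. □

The next proposition uses the Hahn-Banach argument familiar from [12], [15].

**Proposition 3.2.** *With suprema over nonzero $T\in\mathcal P(E)$,*
$$D(E)=\sup\nu(T)/\pi(T),\qquad D_+(E)=\sup\nu(T)/\nu^*(T).\tag{5}$$
*Neither constant changes if only the free case $K=E$ is admitted. Moreover, $e(E)\le D_+(E)$.*

**Proof.** Let $\sigma=\pi$ in the case of $D$, and $\sigma=\nu^*$ in the case of $D_+$. For the corresponding forms $P$ we have $\langle P,T\rangle\le\|P\|\sigma(T)$. Hence (3) for $K=E$, together with Lemma 3.1, gives $\nu\le C\sigma$ on $\mathcal P(E)$.

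Conversely, assume $\nu\le C\sigma$. Let $Q$ be a form defined on $K$ with $Q\le\|\cdot\|^2$. On the symmetric tensors over $E$ put
$$\rho(Z)=\inf\{C\sigma(Z+T)-\langle Q,T\rangle:T\in\mathcal P(K)\}.$$
The function $\sigma$ is sublinear, and $\langle Q,T\rangle\le\nu(T)\le C\sigma(T)$. Therefore $\rho$ is sublinear and $-C\sigma(-Z)\le\rho(Z)\le C\sigma(Z)$.

Take a linear functional $\ell\le\rho$, and define $\langle Px,y\rangle=\frac12\ell(x\otimes y+y\otimes x)$. For $x\in K$,
$$-P[x]\le\rho(-x\otimes x)\le-Q[x].$$
If $\sigma=\pi$, then $\|P\|\le C$. If $\sigma=\nu^*$, then $\sigma(x\otimes x)\le\|x\|^2$ and $\sigma(-x\otimes x)=0$, so $0\le P\le C\|\cdot\|^2$. This proves (3).

Since $Q$ was needed only on $K$, and domination suffices for extension, we also get $e(E)\le D_+(E)$. □

For $E=\ell_1$, the inequality $\nu\le C\pi$ is the Feichtinger inequality disproved in [2]. We come to the main result of this section.

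**Theorem 3.3.** *If $E$ is infinite-dimensional, then $D_+(E)=e(E)$.*

**Proof.** Let $e=e(E)<+\infty$. Fix a finite-dimensional $F\subset E$ and a form $Q\le\|\cdot\|^2$ on $F$. Among the forms in $S(F)$ that dominate $Q$, choose $P$ of least norm $M$.

It suffices to show that $M\le e$. Indeed, if $T\le T'$ in $\mathcal P(F)$, then
$$\langle Q,T\rangle\le\langle P,T'\rangle\le M\nu(T'),$$
and Lemma 3.1 and (5) give $D_+(E)\le e$.

We place the excess $P-Q$ in a Euclidean subspace nearly orthogonal to $F$. Graphs of this kind were used by Lindenstrauss and Tzafriri [13] for the complemented subspaces problem.

Take $\varphi_i$ as in (4) and let $Y=\bigcap\ker\varphi_i$. For $x\in F$ and $y\in Y$,
$$\|x\|\le(1-\varepsilon)^{-1}\|x+y\|,\qquad\|y\|\le3\|x+y\|.\tag{6}$$
By Dvoretzky's theorem, $Y$ contains a subspace $H$ with $\dim H=\dim F$ and a Hilbert norm satisfying $|y|\le\|y\|\le2|y|$. Since $P-Q\ge0$, there is a linear map $V:F\to H$ with
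$$|Vx|^2=(9/\varepsilon)(P-Q)[x].$$
By (6),
$$P[x]=Q[x]+(P-Q)[x]\le b\,\|x+Vx\|^2,\qquad b=(1-\varepsilon)^{-2}+\varepsilon.$$

Thus $x+Vx\mapsto P[x]$ is a convex form of norm at most $b$ on the graph of $V$. Extend it to $B\in S(E)$ with $\|B\|\le(e+\varepsilon)b$. For $x\in F$ and some constant $\kappa\ge1$,
$$P[x]=B[x+Vx]\le(1+\varepsilon)B[x]+(1+1/\varepsilon)B[Vx]\le(1+\varepsilon)B[x]+\kappa(P-Q)[x].$$
Rearranging, we obtain on $F$
$$Q\le\frac{1+\varepsilon}{\kappa}B+\Big(1-\frac1\kappa\Big)P.$$
The right side is convex, so the minimality of $M$ yields
$$M\le\frac{1+\varepsilon}{\kappa}\|B\|+\Big(1-\frac1\kappa\Big)M.$$
The constant $\kappa$ cancels, leaving $M\le(1+\varepsilon)(e+\varepsilon)b$. Let $\varepsilon\to0$. □

**Corollary 3.4.**

(i) *If $E$ has type 2 with constant $\tau$, then $D_+(E)\le\tau^2$.*

(ii) *If $E$ is infinite-dimensional and $e(E)<+\infty$, then every continuous quadratic form on a closed subspace is the restriction of a difference of two forms in $S(E)$.*

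(iii) *If $D_+(E\oplus E^*)<+\infty$, then $E$ is isomorphic to a Hilbert space.*

**Proof.** (i) This is Maurey's argument. Let $T\le T'$ in $\mathcal P(E)$, and let $G,G'$ be centered Gaussian vectors with these covariances. Lemma 3.1, Jensen's inequality and type 2 give
$$\nu(T)\le\mathbb E\|G\|^2\le\mathbb E\|G'\|^2\le\tau^2\nu(T').$$

(ii) By Theorem 3.3 and the proof of Proposition 3.2, a form $Q$ on $K$ is dominated there by some $P\in S(E)$. Now extend the convex form $P|_K-Q$.

(iii) Dominate the form $(x,\varphi)\mapsto\varphi(x)$ by a convex form $P$. Then $\varphi(x)\le2P[(x,0)]+C\|\varphi\|^2$ for some $C>0$. Optimizing over $\varphi$ gives $P[(x,0)]\ge\|x\|^2/(8C)$. □

## 4. The Distance Theorem in Spaces of Cotype 2

Without type 2, Gaussian vectors are too large to give good representations of $T$. We shall instead split $T$ into pieces of rapidly growing rank, under two hypotheses. The first is that, for some $0<c\le1$,
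$$\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2c\|y\|^2,\qquad x,y\in E.\tag{7}$$
The second involves a constant $\theta$ and a nondecreasing function $h\ge0$:
$$\text{each subspace of dimension}\le N\text{ has a }\theta\text{-Euclidean subspace of codimension}\le h(N).\tag{8}$$

For a random vector $\zeta$ in $E$ on a finite probability space $\Omega$, write $\|\zeta\|_2=(\mathbb E\|\zeta\|^2)^{1/2}$. Define $u_\zeta:L_2(\Omega)\to E$ by $u_\zeta f=\mathbb E(f\zeta)$. Then
$$\|u_\zeta\|=\sup\{\|\varphi(\zeta)\|_2:\varphi\in E^*,\ \|\varphi\|\le1\}.$$
The next lemma is an energy increment argument, as in the weak regularity lemma of [8].

**Lemma 4.1.** *Assume (7), and let $\|\xi\|\le1$ on $\Omega$.*

(i) *If $\Pi,\Pi'$ are the conditional expectations for a partition and a refinement of it, then*
$$c\|\Pi'\xi-\Pi\xi\|_2^2\le\|\Pi'\xi\|_2^2-\|\Pi\xi\|_2^2.$$

(ii) *For $0<\delta\le1$, every partition with at most $N$ atoms has a refinement with at most $N(5/\delta)^{4/(c\delta^2)}$ atoms such that $\|u_{\xi-\Pi'\xi}\|\le\delta$.*

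**Proof.** By (7), $t\mapsto\|x+ty\|^2-ct^2\|y\|^2$ is convex. Hence, for any subgradient $x^*$ of $\|\cdot\|^2$ at $x$,
$$\|x+y\|^2\ge\|x\|^2+\langle x^*,y\rangle+c\|y\|^2.$$
Take $x=\Pi\xi$ and $y=\Pi'\xi-\Pi\xi$, and average on each atom of the coarser partition. This proves (i).

Suppose that $\|\varphi(\xi-\Pi\xi)\|_2>\delta$ with $\|\varphi\|\le1$. Divide $[-1,1]$ into at most $5/\delta$ intervals of length at most $\delta/2$. Refine the partition according to the interval containing $\varphi(\xi)$. Then $|\varphi(\xi-\Pi'\xi)|\le\delta/2$, so $\|\Pi'\xi-\Pi\xi\|_2>\delta/2$.

By (i), the quantity $\|\Pi\xi\|_2^2\le1$ increases by more than $c\delta^2/4$. The procedure therefore stops after at most $4/(c\delta^2)$ steps. □

**Lemma 4.2.** *Assume (8), and let $\zeta$ take at most $N$ values. If $R:\ell_2^n\to L_2(\Omega)$ is a contraction and $(z_l)$ is orthonormal in $\ell_2^n$, then*
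$$\Big(\sum_l\|u_\zeta Rz_l\|^2\Big)^{1/2}\le\theta\|\zeta\|_2+(1+\theta)h(N)\|u_\zeta\|.$$

**Proof.** Let $Y$ be the span of the values of $\zeta$. Let $G\subset Y$ be $\theta$-Euclidean of codimension $k\le h(N)$. Auerbach's lemma in $Y/G$ gives unit vectors $y_i\in Y$ and unit functionals $\varphi_i$ such that
$$\zeta'=\zeta-\sum_{i=1}^k\varphi_i(\zeta)y_i$$
takes values in $G$. Each subtracted term has $L_2$-norm at most $\|u_\zeta\|$.

For a random vector $\chi$ in a Hilbert space, the Hilbert-Schmidt norm of $u_\chi$ is $\|\chi\|_2$. Apply this to $\zeta'$ and to each of the $k$ one-dimensional terms. The left side of the assertion is then at most
$$\theta\|\zeta'\|_2+k\|u_\zeta\|\le\theta\|\zeta\|_2+(1+\theta)k\|u_\zeta\|.\qquad\square$$

Given $c$ and $0<\eta\le1$, define $\delta_0=N_0=1$ and, for $j\ge1$,
$$\delta_j=\eta\,2^{-j}N_{j-1}^{-1/2},\qquad N_j=N_{j-1}(5/\delta_j)^{4/(c\delta_j^2)}.\tag{9}$$

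**Proposition 4.3.** *Assume (7) and (8). For every integer $L\ge1$,*
$$D_+(E)^{1/2}\le\theta\Big(\frac{1+1/L}{c}\Big)^{1/2}+\eta+(1+\theta)\sum_{j\ge0}h(N_{j+L+1})\,\delta_j.\tag{10}$$

**Proof.** Let $T=\sum_{k=1}^ny_k\otimes y_k\le\sum x_i\otimes x_i$, where $x_i\neq0$ and $\sum\|x_i\|^2=1$. By (5), we must bound $\nu(T)^{1/2}$ by the right side of (10).

Let $\xi=x_i/\|x_i\|$ with probability $\|x_i\|^2$, and put $u=u_\xi$. For every $\varphi\in E^*$ we have $\sum\varphi(y_k)^2\le\|u^*\varphi\|^2$. So there is a contraction $R:\ell_2^n\to L_2(\Omega)$ with $y_k=uRe_k$. Consequently
$$T=\sum_l uRz_l\otimes uRz_l\quad\text{for every orthonormal basis }(z_l)\text{ of }\ell_2^n.\tag{11}$$
It remains to choose the basis.

Lemma 4.1(ii) gives conditional expectations $\Pi_j$, $j\ge1$, for successively finer partitions with at most $N_j$ atoms, such that
$$\|u(I-\Pi_j)\|\le\delta_j.\tag{12}$$
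Put $\Pi_0=0$, so that (12) also holds for $j=0$. The numbers $a_j=\|\Pi_j\xi\|_2^2$ are nondecreasing and lie in $[0,1]$. Moreover
$$c\|\Pi_k\xi-\Pi_j\xi\|_2^2\le a_k-a_j,\qquad0\le j\le k.\tag{13}$$

Choose $t\in\{1,\dots,L\}$ with $\sum_{i\ge0}(a_{t+iL+1}-a_{t+iL})\le1/L$. Put $j_0=0$ and $j_m=t+(m-1)L$ for $m\ge1$. Then
$$\sum_{m\ge0}(a_{j_{m+1}+1}-a_{j_m})\le1+1/L.\tag{14}$$

The subspaces $Z_m=\ker(\Pi_{j_m}R)$ decrease from $Z_0=\ell_2^n$. By (12), $uR$ vanishes on their intersection. Let $G_m$ be the orthogonal complement of $Z_{m+1}$ in $Z_m$, so that $\dim G_m\le N_{j_{m+1}}$. Form $(z_l)$ from orthonormal bases of the $G_m$ and of $\bigcap Z_m$.

Fix $m$, and write $j=j_m$ and $k=j_{m+1}+1\le j+L+1$. On $G_m$ we have
$$uR=u_\zeta R+u(I-\Pi_k)R,\qquad\zeta=\Pi_k\xi-\Pi_j\xi.$$
Here $\zeta$ takes at most $N_k$ values, and $\|u_\zeta\|=\|u(I-\Pi_j)\Pi_k\|\le\delta_j$. Lemma 4.2, (12) and (13) yield
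$$\Big(\sum_{z_l\in G_m}\|uRz_l\|^2\Big)^{1/2}\le\theta\Big(\frac{a_k-a_j}{c}\Big)^{1/2}+(1+\theta)h(N_{j+L+1})\delta_j+N_{k-1}^{1/2}\delta_k.$$
The last term is $\eta2^{-k}$. Take the $\ell_2$-norm over $m$. For the first term use (14), and bound the other two by their sums. By (11) we obtain (10). □

Following Pisier [18], $E$ is a *weak Hilbert space* if there are $\alpha,C>0$ with the following property. Every finite-dimensional $Y\subset E$ contains a $C$-Euclidean subspace of dimension at least $\alpha\dim Y$ that is the range of a projection on $E$ of norm at most $C$.

We use four known facts.

**(F1)** If $E$ has cotype 2, there is $\alpha>0$ such that every finite-dimensional $Y\subset E$ has a 2-Euclidean subspace of dimension at least $\alpha\dim Y$ [7].

**(F2)** A weak Hilbert space with an unconditional basis satisfies (8) for some $\theta$, with $h$ growing more slowly than every iterate of the logarithm [17]. See [10, Section 4, Remark 1] for a sharper form of this statement.

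**(F3)** Weak Hilbert spaces have type $p$ for all $p<2$ [18]. A Banach lattice of nontrivial type and cotype 2 has an equivalent lattice norm that is $p$-convex for some $1<p\le2$ and 2-concave, both with constant 1 [14, Sections 1.d, 1.f].

**(F4)** For $1<p\le2$ and real $a,b$, the two-point inequality holds (see [1]):
$$(a^2+(p-1)b^2)^{p/2}\le\tfrac12(|a+b|^p+|a-b|^p).$$

**Theorem 4.4.** *Let $E$ have cotype 2 and an unconditional basis. The following are equivalent:*

(a) *$D(E)<+\infty$;*

(b) *$D_+(E)<+\infty$;*

(c) *$E$ is a weak Hilbert space.*

*The implication (a) ⇒ (c) does not require the basis.*

**Proof.** Clearly (b) implies (a).

Assume (a), and let $K$ be a finite-dimensional 2-Euclidean subspace. There is a form $Q$ on $E$ with $\frac14\|x\|^2\le Q[x]\le\|x\|^2$ on $K$. Take $P$ from (3), with $C=D(E)+1$. For $x\in E$ define $Jx\in K$ by $\langle PJx,y\rangle=\langle Px,y\rangle$ for all $y\in K$. Then $J$ is a projection onto $K$, and
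$$\tfrac14\|Jx\|^2\le P[Jx]=\langle Px,Jx\rangle\le C\|x\|\|Jx\|.$$
So $\|J\|\le4C$, and (c) follows from (F1).

Assume (c). Since (b) is invariant under renorming, we may use the norm of (F3). By 2-concavity, (F4) and $p$-convexity,
$$\|x\|^2+(p-1)\|y\|^2\le\|(x^2+(p-1)y^2)^{1/2}\|^2\le\Big(\frac{\|x+y\|^p+\|x-y\|^p}2\Big)^{2/p}.$$
Hence (7) holds with $c=p-1$. Also (8) holds by (F2).

Apply Proposition 4.3 with $L=\eta=1$. Write $t_j=1/\delta_j\ge2^j$. By (9), for $j\ge1$,
$$N_j\le t_j^2(5t_j)^{4t_j^2/c},\qquad t_{j+1}\le2t_jN_j^{1/2}.$$
For large $j$ both quantities are at most $\exp\exp t_j$. Thus $N_{j+2}$ is at most the sixfold exponential of $t_j$, and (F2) gives $h(N_{j+2})=O(\log t_j)$. The series in (10) converges. □

For example, the 2-convexified Tsirelson space $X$ is a reflexive weak Hilbert space of type 2 with an unconditional basis, and it is not isomorphic to a Hilbert space [18]. Its dual is a weak Hilbert space of cotype 2. By Theorem 4.4, $D(X^*)$, $D_+(X^*)$ and $e(X^*)$ are finite, although $X^*$ fails type 2 by [12].

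Corollary 3.4(iii), applied to $X\oplus X^*$, shows that cotype 2 cannot be omitted from (c) ⇒ (b).

## 5. An Almost Exact Distance Theorem without Type 2

We now apply Proposition 4.3 to a variant of Johnson's modified Tsirelson space [9]. Facts (F1)–(F3) are not used here.

Let $g:\{0,1,\dots\}\to\{1,2,\dots\}$ be nondecreasing. Let $\mathcal S_0$ consist of the sets of positive integers with at most one element. A set belongs to $\mathcal S_{r+1}$ if, for some $n\ge0$, it is a union of at most $g(n)$ members of $\mathcal S_r$ contained in $(n,\infty)$. These Schreier-type families are closed under taking subsets. The next lemma is the usual construction of repeated averages.

**Lemma 5.1.** *For all $r,n\ge0$ and $\varepsilon>0$ there is a finitely supported probability $\omega$ on $(n,\infty)$ with $\omega(I)\le\varepsilon$ for every $I\in\mathcal S_r$.*

**Proof.** For $r=0$ take a uniform distribution on a large set.

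Assume the claim for $r$, and fix an integer $k\ge2/\varepsilon$. Choose probabilities $\omega^1,\dots,\omega^k$ with successive finite supports in $(n,\infty)$ such that
$$\omega^{l+1}(I)\le\varepsilon/(2g(m_l))\ \text{ for }I\in\mathcal S_r,\qquad m_l=\max\operatorname{supp}\omega^l.$$
Let $\omega$ be their average.

Let $I$ be a union of at most $g(n')$ members of $\mathcal S_r$ in $(n',\infty)$. If all $m_l\le n'$, then $\omega(I)=0$. Otherwise let $l$ be the first index with $m_l>n'$. Then $\omega^i(I)=0$ for $i<l$, and $\omega^i(I)\le\varepsilon/2$ for $i>l$. So $\omega(I)\le1/k+\varepsilon/2\le\varepsilon$. □

**Theorem 5.2.** *For every $\varepsilon>0$ there is a Banach space $E$ with an unconditional basis, not of type 2, such that*
$$D_+(E)\le1+\varepsilon,\qquad D_+(E^*)\le1+\varepsilon,\qquad D_+(E\oplus E^*)=+\infty.$$

**Proof.** For $0<s<1$ put
$$p=\frac2{1+s},\quad c=p-1,\quad\eta=s,\quad L=\lceil1/s\rceil,\quad\theta=\frac{2^s(1+s)}{1-s}.$$
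Define $N_j$ by (9), and let $g(n)=\lceil(3/s)^{N_{n+L+1}}\rceil$.

*The norm.* Let $W_0$ be the set of finitely supported sequences $w$ in $[0,1]$ such that $\{i:w_i>2^{-r-1}\}\in\mathcal S_r$ for all $r\geq0$. Let $W=\operatorname{conv}W_0$. Both sets contain the unit vectors, and both are preserved when coordinates are decreased within $[0,1]$. Moreover,
$$w^1,\dots,w^k\in W\text{ supported in }(n,\infty),\ k\le g(n)\ \Longrightarrow\ \tfrac12\max_lw^l\in W.\tag{15}$$
For elements of $W_0$ this follows from the definition of $\mathcal S_{r+1}$. In general, write each $w^l$ as an average of elements of $W_0$, and note that a maximum of averages is at most the average of the maxima.

For finitely supported $t\ge0$ put
$$\Phi(t)=\inf_{w\in W}\sum_it_i^{1+s}w_i^{-s},$$
where terms with $t_i=0$ are zero. The function $\Phi$ is finite and increasing. It is convex, because $W$ is convex and $t^{1+s}w^{-s}$ is jointly convex. Hence
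$$\|x\|^2=\Phi(|x|^p)=\inf_{w\in W}\sum_ix_i^2w_i^{-s}$$
defines a norm that dominates the $\ell_2$-norm. Let $E$ be the completion. The unit vectors form a normalized 1-unconditional basis.

*Hypothesis (7).* By the convexity of $\Phi$ and (F4),
$$\tfrac12(\|x+y\|^2+\|x-y\|^2)\ge\Phi\big((x^2+cy^2)^{p/2}\big)\ge\|x\|^2+c\|y\|^2.$$

*Hypothesis (8).* Let $Y$ be a space of finitely supported vectors on $(n,\infty)$, with $\dim Y\le N_{n+L+1}$. Its unit sphere has an $s$-net $x^1,\dots,x^k$ with $k\le g(n)$. Choose $w^l\in W$ supported in $(n,\infty)$ with $\sum_i(x_i^l)^2(w_i^l)^{-s}\le2^s$.

Put $w=\frac12\max_lw^l$ and $|x|^2=\sum x_i^2w_i^{-s}$. By (15), $\|x\|\le|x|$. Also $|x^l|\le2^s$, so $|x|\le2^s(1-s)^{-1}\|x\|$ on $Y$.

By approximation, every subspace of $E$ supported in $(n,\infty)$ and of dimension at most $N_{n+L+1}$ is $\theta$-Euclidean. Therefore (8) holds with $h(N)=\min\{n\ge0:N\le N_{n+L+1}\}$.

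*The constants.* Since $h(N_{j+L+1})\le j$ and $\sum j\delta_j\le2s$, Proposition 4.3 gives
$$D_+(E)^{1/2}\le\theta\big((1+s)/c\big)^{1/2}+s+2s(1+\theta).$$
The right side tends to 1 as $s\to0$.

The dual form of (7), see [1], is
$$\|\varphi+\psi\|^2+\|\varphi-\psi\|^2\le2\|\varphi\|^2+2c^{-1}\|\psi\|^2.$$
By induction, $E^*$ has type 2 with constant $c^{-1/2}$. So $D_+(E^*)\le1/c$, which also tends to 1.

*Failure of type 2.* If $E$ had type 2, its norm would be bounded by a multiple of the $\ell_2$-norm. Take $\omega$ from Lemma 5.1, with $\omega(I)\le2^{-r-1}$ on $\mathcal S_r$. Then $\sum\omega_iw_i\le2^{-r}$ on $W_0$, hence on $W$. The vector $x=(\omega_i^{1/2})$ has $\ell_2$-norm 1, while Jensen's inequality gives
$$\|x\|^2=\inf_{w\in W}\sum\omega_iw_i^{-s}\ge2^{rs}.$$
As $r$ is arbitrary, $E$ fails type 2. The last assertion follows from Corollary 3.4(iii). □

## 6. Variational Inequalities

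The definitions of $\lambda_K$ and $IC(K)$ make sense for every closed convex cone $K\ne\{0\}$. Let $D_{\rm cone}(E)$ be the least constant in (2) when all these cones are admitted. It is characterized by (3) as before. Let $d(E)\in[1,+\infty]$ be the infimum of the $\theta$ for which $E$ is $\theta$-Euclidean.

**Theorem 6.1.** *If $E$ is infinite-dimensional, then $D_{\rm cone}(E)=d(E)^2$. In particular, equality holds in (1) for all forms and all closed convex cones iff $E$ is a Hilbert space.*

**Proof.** If $E$ is $\theta$-Euclidean, take $P=|\cdot|^2$ in (3). Thus $D_{\rm cone}(E)\le d(E)^2$.

Conversely, let (3) hold for cones with constant $C$, and fix $\varepsilon>0$. Let $K$ be the cone generated by linearly independent unit vectors $x_1,\dots,x_m$, with biorthogonal functionals $\varphi_i$. Put
$$Q_t[x]=\sum_i\varphi_i(x)^2-t\sum_{i\ne j}\varphi_i(x)\varphi_j(x).$$
The compact sets $\{x\in K:\|x\|=1,\ Q_t[x]\ge1+\varepsilon\}$ decrease as $t$ grows and have empty intersection. So $Q_t\le(1+\varepsilon)\|\cdot\|^2$ on $K$ for large $t$. By (3), some $P$ with $\|P\|\le C$ satisfies $P[x_i]\ge1/(1+\varepsilon)$ for all $i$.

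Every finite family of unit vectors is a limit of independent families. Also, the ball of radius $C$ in $\mathrm{Sym}(E)$ is compact for pointwise convergence of bilinear forms. Hence some $P$ in this ball satisfies $P\ge\|\cdot\|^2$ on $E$, and $d(E)^2\le C$. □

Finally we return to the setting of [20, Section 4]. There $E$ is a Hilbert space, $K$ is a subspace, and the perturbed form must stay convex on all of $E$. It is shown in [20] that the distance is at least $1/\operatorname{cond}(A)$. Its exact value is obtained with a reflection, as in the symmetric backward error analysis of [3].

**Proposition 6.2.** *Let $E$ be a Hilbert space, $K\neq\{0\}$ a closed subspace, and $A\in S(E)$ with $\lambda_K(A)>0$. Then*
$$\operatorname{dist}(A,S(E)\cap IC(K))=\inf\{\|Au\|:u\in K,\ \|u\|=1\}.$$

**Proof.** If $B\in S(E)\cap IC(K)$, there are unit vectors $u_n\in K$ with $B[u_n]\to0$. Then $Bu_n\to0$, so $\|A-B\|$ is at least the stated infimum.

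Conversely, fix a unit vector $u\in K$. Put $\delta=\|Au\|$, $M=A+\delta I$ and
$$B=M-(Mu\otimes Mu)/M[u].$$
Then $Bu=0$, and $B\ge0$ by the Cauchy-Schwarz inequality. Since $\|Mu\|^2=2\delta M[u]$, the operator $B-A$ is $\delta$ times a reflection. Hence $\|A-B\|=\delta$. □
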